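# Dominating Hotelling's Test Under Convex Cone Alternatives for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a convex cone restriction on a normal mean can be turned into a uniform gain in power if the covariance matrix is completely unknown. For every sample size and level, Hotelling's $T^2$ test is admissible against a closed convex cone if and only if the cone contains a line. For every other cone, including the positive orthant and the simple order, an explicit similar test is strictly more powerful at all alternatives and all covariance matrices. The same construction shows that the tests of Wilks, Lawley–Hotelling and Roy are inadmissible against ordered mean vectors. We then find the exact region on which every test dominating $T^2$ must reject. It follows that the restricted likelihood ratio and generalized quasi-score tests never dominate $T^2$. Finally, we characterize all limiting local power functions of tests that dominate $T^2$ at each sample size. A strict gain persists in the limit, but the power function of the chi-bar-squared test is unattainable.

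*AMS subject classifications.* Primary 62H15; secondary 62C15, 62F30.

*Key words and phrases.* Admissibility; Hotelling's test; local alternatives; Lorentz cone; order restricted hypothesis; polar cone; unknown covariance.

## 1. Introduction

Repeated measurements and multiple endpoints are correlated in ways that are seldom known, whereas the direction of a treatment effect is often known in advance. Such knowledge places the mean in a convex cone. The reason for using it is the expectation that a restricted test will be more powerful than the omnibus test (Robertson, Wright and Dykstra, 1988). For a normal mean with known covariance, Praestgaard (2012) proved this for the likelihood ratio test against any closed convex cone. For correlated data, Pilla (2005) derived the chi-bar-squared limit of a generalized quasi-score (GQS) statistic and used a lower bound on local power to argue for the same conclusion.

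With unknown covariance, the omnibus test is Hotelling's $T^2$. One-sided competitors were studied by Perlman (1969), Tang (1994), Wang and McDermott (1998) and Sen and Tsai (1999). This article asks whether any test is uniformly better than $T^2$ on the cone, and by how much.

Stein (1956) proved that $T^2$ is admissible against unrestricted alternatives, and Marden and Perlman (1980) observed that his method covers linear subspaces. For the orthant, Kariya and Cohen (1992) showed that $T^2$ is not a Bayes test, although natural invariance requirements lead back to it. Tsai and Sen (2004) obtained inadmissibility when the covariance is restricted to M-matrices.

The preprints of Tsai (2017, 2024) state inadmissibility for arbitrary covariance, against both the orthant and a half-space. They treat the natural parameter $\Sigma^{-1}\mu$ as confined to a half-space or an orthant, whereas it fills the whole complement of the polar cone. Theorem 1 below shows that the half-space statement is false, and proves the orthant statement by construction. We know of no earlier test proved to dominate $T^2$ on the orthant for all covariance matrices.

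### 1.1. *The testing problem*

Fix $n\ge p\ge2$ and $\alpha\in(0,1)$, and put $N=n+1$. We observe $X\sim N_p(\mu,\Sigma)$ and an independent Wishart matrix $S\sim W_p(n,\Sigma)$, where $\Sigma$ is any positive definite matrix. The problem is to test
$$
H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in\mathcal C\setminus\{0\}, \tag{1}
$$
where $\mathcal C\ne\{0\}$ is a closed convex cone. Its polar cone is $\mathcal C^\circ=\{a:a^Tx\le0\text{ for all }x\in\mathcal C\}$. The cone is *pointed* if it contains no line, or equivalently if $\mathcal C^\circ$ has nonempty interior.

Problem (1) is the canonical form of testing $\gamma\in\mathcal V$ against $\gamma\in\mathcal V\oplus\mathfrak C$ from $N$ independent normal vectors with mean $\gamma$. Here $\mathcal V$ is a subspace and $\mathfrak C\subset\mathcal V^\perp$ is a cone. One keeps the components in $\mathcal V^\perp$ and lets $X$ be $\sqrt N$ times their mean. Our impossibility results also cover tests that use the discarded components. Indeed, in the submodel where those are independent standard normal variables, they only supply randomization.

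Let $\phi_H$ be Hotelling's level $\alpha$ test. A possibly randomized test $\phi$ is *dominating* if it has level $\alpha$ and
$$
E_{\mu,\Sigma}\,\phi\ \ge\ E_{\mu,\Sigma}\,\phi_H\qquad\text{for all }\mu\in\mathcal C\setminus\{0\}\text{ and all }\Sigma. \tag{2}
$$
Letting $\mu\to0$ shows that a dominating test is similar. The test $\phi_H$ is *admissible* if no dominating test gives strict inequality anywhere in (2).

### 1.2. *Results and plan of the article*

1. Section 2 gives a reflection identity for the Lorentz cone, on which all the constructions rest.
2. Section 3 proves that $\phi_H$ is admissible exactly when $\mathcal C$ contains a line, and otherwise exhibits a better test (Theorem 1). It also treats several ordered treatment groups (Theorem 2).
3. Section 4 identifies the set on which all dominating tests reject (Theorem 3). The main tool is an exact comparison for a Wishart matrix viewed in Lorentz geometry.
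4. Section 5 characterizes the limiting local power functions of dominating tests (Theorem 4).

Section 6 discusses the scope of the results. Throughout, $c$ and $K$ denote positive constants that may change from line to line.

## 2. The Null Distribution and a Reflection Identity

### 2.1. *Corrections to Hotelling's test*

Define
$$
V=(S+XX^T)/N,\qquad Y=V^{-1/2}X,\qquad R=|Y| .
$$
We use the following standard facts (Anderson, 2003). Under $H_0$, $NV\sim W_p(N,\Sigma)$, and $Y$ is independent of $V$ with density proportional to
$$
(1-|y|^2/N)^{(N-p-2)/2},\qquad |y|<\sqrt N. \tag{3}
$$
Hotelling's test is $\phi_H=1\{R>r\}$ for a constant $r=r_n$. Put $U=Y/r$.

Call $h=h(X,V)$ a *correction* if $0\le\phi_H+h\le1$ and $E_0(h\mid V)=0$. Then $\phi_H+h$ is a similar level $\alpha$ test. Countable convex combinations of corrections are corrections.

With $\theta=\Sigma^{-1}\mu$ and $\Delta=\mu^T\Sigma^{-1}\mu$, define the *gain*
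$$
G_h(\mu,\Sigma)=e^{\Delta/2}E_{\mu,\Sigma}\,h=E_{0,\Sigma}\big[h\,e^{\theta^TX}\big].
$$
The test $\phi_H+h$ is dominating exactly when $G_h\ge0$ under $H_1$.

### 2.2. *The Lorentz cone*

Write $x=(x_0,\tilde x)\in\mathbb R\times\mathbb R^{p-1}$ and $e_0=(1,0)$. Let $\tilde V$ be the lower right $(p-1)\times(p-1)$ block of $V$, and set
$$
L=\{x:x_0\ge|\tilde x|\},\qquad J=\operatorname{diag}(1,-I_{p-1}).
$$
If $\mathcal C$ is pointed, some unit vector $e$ satisfies $e^Tx\ge c|x|$ on $\mathcal C$. Rotating $e$ to $e_0$ and multiplying $\tilde x$ by $c$ puts $\mathcal C$ inside $L$. Such a change of coordinates leaves $\phi_H$ unchanged.

Let $\mathcal G=\{g:g^TJg=J,\ gL=L\}$. Call $h$ *invariant* if $h(gX,gVg^T)=h(X,V)$ for all $g\in\mathcal G$. In that case $G_h(\mu,\Sigma)=G_h(g\mu,g\Sigma g^T)$.

**Lemma 1.** *For every $\Sigma$ there is $g\in\mathcal G$ such that $g\Sigma g^T$ is diagonal.*

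*Suppose that $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_{p-1})$, $\mu\in L\setminus\{0\}$, and $h$ is an invariant correction. Put $a=rV^{1/2}(\theta_0,0)$ and $b=rV^{1/2}(0,\tilde\theta)$. Then*
$$
G_h(\mu,\Sigma)=E_{0,\Sigma}\big[h\,e^{a^TU}\cosh(b^TU)\big]. \tag{4}
$$
*Moreover, $\theta_0>0$, the vector $b$ is orthogonal to $V^{-1/2}e_0$, and $|b|$ depends on the data only through $\tilde V$.*

**Proof.** Choose a basis $f_0,\dots,f_{p-1}$ that is orthogonal for both quadratic forms $\Sigma^{-1}$ and $J$. By Sylvester's law of inertia, it can be ordered and scaled so that $f_0\in L$, $f_0^TJf_0=1$ and $f_j^TJf_j=-1$ for $j\ge1$. Take $g=[f_0,\dots,f_{p-1}]^{-1}$.

For diagonal $\Sigma$, the element $J\in\mathcal G$ preserves both $h$ and the null distribution, and it sends $\tilde X$ to $-\tilde X$. Averaging over this reflection replaces $e^{\theta^TX}$ by $e^{\theta_0X_0}\cosh(\tilde\theta^T\tilde X)$, which gives (4). Finally, $\theta_0=\mu_0/\sigma_0$, $b^TV^{-1/2}e_0=0$ and $|b|^2=r^2\tilde\theta^T\tilde V\tilde\theta$. ∎

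## 3. Admissibility Under Convex Cone Alternatives

### 3.1. *Rejections that a dominating test cannot avoid*

The statistic $R$ is the supremum of $a^TX/(a^TVa)^{1/2}$ over all $a\ne0$, and the supremum is attained at $a=V^{-1}X$. Define
$$
R_{\mathcal C}=\sup_{a\notin\mathcal C^\circ}\frac{a^TX}{(a^TVa)^{1/2}} .
$$
This is a continuous function of $(X,V)$. It equals $R$ unless $V^{-1}X$ lies in the interior of $\mathcal C^\circ$. The next proof is the half-space argument of Birnbaum (1955) and Stein (1956), applied in the directions that remain available under (1).

**Proposition 1.** *Every test satisfying (2) equals one almost everywhere on $\{R_{\mathcal C}>r\}$.*

**Proof.** Fix $a\notin\mathcal C^\circ$ and choose $\mu\in\mathcal C$ with $a^T\mu=1$. For $t>0$, put $\Sigma_t=(I+taa^T)^{-1}$, so that $\Sigma_t^{-1}\mu=\mu+ta$. The density of $P_{\mu,\Sigma_t}$ with respect to $P_{\mu,I}$ is a constant multiple of $e^{t\ell_a}$, where
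$$
\ell_a=a^TX-\frac N2a^TVa-\frac{r^2}{2N}\ \le\ \frac{R^2-r^2}{2N}.
$$
Thus $\phi_H=1$ on $\{\ell_a>0\}$, and (2) gives
$$
E_{\mu,I}\big[(1-\phi)e^{t\ell_a};\ \ell_a>0\big]\le E_{\mu,I}\big[(\phi-\phi_H)e^{t\ell_a};\ \ell_a\le0\big]\le1 .
$$
Letting $t\to\infty$ shows that $\phi=1$ almost everywhere on $\{\ell_a>0\}$.

Maximizing $\ell_a$ over positive multiples of $a$ shows that these sets cover $\{R_{\mathcal C}>r\}$. By continuity, a countable dense set of vectors $a\notin\mathcal C^\circ$ suffices. ∎

**Example 1** (The usual restricted tests). Let $\mathcal C\ne\mathbb R^p$. Since $p\ge2$, the boundary of $\mathcal C^\circ$ contains a ray. Choose $(X,V)$ with $V^{-1}X$ on this ray and $R>r$. Then $R_{\mathcal C}>r$ in a neighborhood of this point.

The vector $S^{-1}X$ is a positive multiple of $V^{-1}X$, so it also lies in $\mathcal C^\circ$. Hence $t(\mu)=(X-\mu)^TS^{-1}(X-\mu)$ is minimized over $\mathcal C$ at zero. The likelihood ratio statistic of Perlman (1969) and the union–intersection statistic of Sen and Tsai (1999) therefore vanish at this point. So does the GQS statistic built from the centered observations, whose quadratic inference function is $Nt(\mu)/\{1+t(\mu)\}$.

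All three statistics are continuous. With any critical value that is locally bounded away from zero, even one depending on $V$, each test accepts on an open subset of $\{R_{\mathcal C}>r\}$. At every sample size, each is thus strictly less powerful than $T^2$ somewhere in $H_1$.

**Remark 1.** Let $w_0=P\{N_p(0,I)\in\Sigma^{1/2}\mathcal C^\circ\}$ be the weight of $\chi_0^2$ in the chi-bar-squared law. Under $H_0$, the direction of $\Sigma^{1/2}V^{-1}X$ is uniform and independent of $R$. For a dominating test, Proposition 1 gives
$$
E_{0,\Sigma}(\phi-\phi_H)_+=E_{0,\Sigma}(\phi_H-\phi)_+\le\alpha w_0.
$$
The Neyman–Pearson lemma, applied to $(\phi-\phi_H)_+$, then yields
$$
E_{\mu,\Sigma}(\phi-\phi_H)\le\Phi\big(\sqrt\Delta+\Phi^{-1}(\alpha w_0)\big),
$$
where $\Phi$ is the standard normal distribution function. For the orthant and diagonal $\Sigma$, $w_0=2^{-p}$.

### 3.2. *A uniformly more powerful test*

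Let $\mathcal C$ be pointed, and take coordinates in which $\mathcal C\subset L$. Let $D(V)$ be the largest angle between two nonzero vectors of $L$ in the inner product $x^TV^{-1}y$. Let $\pi(V)=P_0(X\in-L\mid V)\in(0,1/2)$, which is the solid angle of $L$ in that inner product.

Fix $0<r_-<r<r_+<\sqrt N$ with $P_0(r_-<R\le r)=P_0(r<R\le r_+)$. Define $r(V)\in(r_-,r)$ by
$$
P_0\{r(V)<R\le r\mid V\}=\pi(V)\,P_0(r<R\le r_+).
$$
With $D_0=\arcsin\{r_-/(r_+\sqrt p)\}$, put
$$
\phi_1=\phi_H+1\{D(V)\le D_0\}\Big[1\{r(V)<R\le r\}-1\{X\in-L,\ r<R\le r_+\}\Big]. \tag{5}
$$
When the cone looks narrow in the estimated metric, this test gives up some rejections in the opposite cone and lowers the critical value in return.

**Theorem 1.** *For all $n\ge p\ge2$ and $\alpha\in(0,1)$, Hotelling's test is admissible for (1) if and only if $\mathcal C$ contains a line. More precisely:*

(a) *If $\mathcal C$ contains a line, every dominating test equals $\phi_H$ almost everywhere.*

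(b) *If $\mathcal C$ is pointed, $\phi_1$ is a nonrandomized similar level $\alpha$ test, and $E_{\mu,\Sigma}\phi_1>E_{\mu,\Sigma}\phi_H$ for all $\mu\in\mathcal C\setminus\{0\}$ and all $\Sigma$.*

**Proof.** (a) Here $\mathcal C^\circ$ has empty interior, so $R_{\mathcal C}=R$. Proposition 1 gives $\phi\ge\phi_H$ almost everywhere, and the level constraint forces equality.

(b) Given $V$, the two events in square brackets in (5) have the same positive null probability. Thus $h=\phi_1-\phi_H$ is a correction. It is invariant, so by Lemma 1 we may take $\Sigma$ diagonal. We compare the conditional means of $e^{a^TU}\cosh(b^TU)$ on the two events, for fixed $V$ with $D(V)\le D_0$.

On the first event, $U$ is spherically symmetric and $|U|>r_-/r$. Since $a\ne0$ and $x\mapsto\cosh\sqrt x$ is convex, the conditional mean is
$$
E\big[\cosh(a^TU)\cosh(b^TU)\big]>E\cosh(b^TU)\ge\cosh\frac{r_-|b|}{r\sqrt p}.
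$$

On the second event, $a^TU=\theta_0X_0\le0$. Also, $-U$ makes an angle of at most $D_0$ with $V^{-1/2}e_0$, which is orthogonal to $b$. Hence
$$
|b^TU|\le|b|\,\frac{r_+}r\sin D_0=\frac{r_-|b|}{r\sqrt p}.
$$
The first conditional mean is therefore strictly larger than the second.

Finally, $D$ is continuous and $D(\operatorname{diag}(\epsilon,I_{p-1}))\to0$ as $\epsilon\to0$. So $\{D(V)\le D_0\}$ has positive probability, and (4) gives $G_h>0$. ∎

### 3.3. *Ordered treatment groups*

Consider $l+1$ groups with distributions $N_p(\mu_i,\Sigma)$ and $n\ge p$ residual degrees of freedom. We test equality of the means against
$$
\mu_{i+1}-\mu_i\in\mathcal C\quad(i=1,\dots,l),\qquad\text{not all differences zero}. \tag{6}
$$
In canonical form we observe $S$ and an $l\times p$ matrix $Z$ with independent normal rows of covariance $\Sigma$. For a known invertible matrix $A$, the rows of $A\,EZ$ are the differences in (6).

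Put $W=S+Z^TZ$ and $\mathbf Y=ZW^{-1/2}$. Under the null hypothesis, $\mathbf Y$ is independent of $W$, with density proportional to $\det(I-\mathbf Y^T\mathbf Y)^{(n-p-1)/2}$ on $\|\mathbf Y\|<1$.

**Theorem 2.** *Let $\mathcal C$ be pointed. Let $\phi_0$ be a nonrandomized size $\alpha$ test that depends only on the singular values of $\mathbf Y$, and whose rejection region contains a rank-one matrix in its interior. Then some similar level $\alpha$ test is strictly more powerful than $\phi_0$ throughout (6), for every $\Sigma$. In particular, the tests of Wilks, Lawley–Hotelling and Roy are inadmissible against (6).*

**Proof.** Take $\mathcal C\subset L$. Let $z_i^T$ be the rows of $A^{-T}Z$, and put $y_i=W^{-1/2}z_i$. The $y_i$ are bounded. The likelihood ratio is proportional to $\exp(\sum_i\theta_i^Tz_i)$, where $\theta_i=\Sigma^{-1}(\mu_{i+1}-\mu_i)$.

Let $\mathcal E=\{\phi_0=1\text{ and }z_i\in-L\text{ for all }i\}$ and $m(W)=P_0(\mathcal E\mid W)$. Taking all $z_i$ equal to a suitable positive multiple of $-e_0$ gives an interior point of $\mathcal E$, so $m(W)>0$. For a constant $D_1\in(0,\pi/2)$, set
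$$
h=1\{D(W)\le D_1\}\big[m(W)(1-\phi_0)-(1-\alpha)1_{\mathcal E}\big].
$$
Then $\phi_0+h$ is a similar level $\alpha$ test, and it is invariant under $\mathcal G$.

As in Lemma 1, we may take $\Sigma$ diagonal and replace the likelihood ratio by
$$
\exp\Big(\sum_ia_i^Ty_i\Big)\cosh\Big(\sum_ib_i^Ty_i\Big),\qquad a_i=W^{1/2}(\theta_{i0},0),\quad b_i=W^{1/2}(0,\tilde\theta_i).
$$
Write $|b|^2=\sum_i|b_i|^2$. When $D(W)\le D_1$, the argument of Theorem 1 bounds this expression on $\mathcal E$ by $\cosh(K|b|\sin D_1)$.

Given $\phi_0=0$, the law of $(y_1,\dots,y_l)$ is symmetric, has nonsingular covariance, and does not depend on $W$. Some $a_i$ is nonzero, so the conditional mean of the expression exceeds $\cosh(c|b|)$. Neither $c$ nor $K$ depends on $W$ or the parameters. Choosing $K\sin D_1\le c$ proves the first assertion.

The three named tests reject whenever the largest singular value of $\mathbf Y$ is close to one, so they satisfy the hypothesis. ∎

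## 4. The Common Rejection Region of the Dominating Tests

The correction (5) acts only when the cone looks narrow. To show that Proposition 1 is sharp, and to obtain gains that persist as $n\to\infty$, we need corrections that act at every shape of the cone.

### 4.1. *The estimated axis of the Lorentz cone*

Write $V=FF^T$. The matrix $F^TJF$ has eigenvalues $d_0>0>-d_1\ge\dots\ge-d_{p-1}$. Let $\omega$ be the unit eigenvector for $d_0$ with $F\omega\in L$, and put
$$
\kappa=\kappa(V)=d_1/d_0 .
$$
Decompose $F^{-1}X/r=U_\parallel\,\omega+U_\perp$ with $U_\perp\perp\omega$. Let $\psi$ be the angle between $\omega$ and $F^{-1}e_0$.

The numbers $d_j$, $U_\parallel$, $|U_\perp|$ and $\psi$ do not depend on the choice of $F$. All except $\psi$ are invariant under $\mathcal G$. We use $F=V^{1/2}$ unless stated otherwise. In the eigenvector basis, $F^{-1}L=\{y:y_0\ge0,\ d_0y_0^2\ge\sum_{j\ge1}d_jy_j^2\}$. Also $(F\omega)^TJF\omega=d_0$. Hence
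$$
\sin\psi\le(1+\kappa)^{-1/2},\qquad (F\omega)_0\ge\sqrt{d_0}. \tag{7}
$$

Let $\xi_N$ have density proportional to $\cos^{N-p}\xi\,\sin^{p-2}\xi$ on $(0,\pi/2)$. Equivalently, $\cos^2\xi_N\sim\mathrm{Beta}\big(\frac{N-p+1}2,\frac{p-1}2\big)$.

**Lemma 2.** *Let $\mu=0$, let $\Sigma$ be diagonal, and let $0<\epsilon<\epsilon'$. For every bounded nondecreasing $f$,*
$$
E\big[f(\psi)1\{\kappa\ge\epsilon\}\mid\tilde V\big]\le P(\kappa\ge\epsilon\mid\tilde V)\,Ef(\xi_N). \tag{8}
$$
*Furthermore,*
$$
P(\kappa\ge\epsilon'\mid\tilde V)\ge(\epsilon/\epsilon')^{N/2+1}P(\kappa\ge\epsilon\mid\tilde V). \tag{9}
$$

**Proof.** Condition on $\tilde V$ and use the factor
$$
F=\begin{pmatrix}w_0&\tilde w^T\\0&\tilde V^{1/2}\end{pmatrix},\qquad w_0>0.
$$
By the Bartlett decomposition, $w=(w_0,\tilde w)$ has density proportional to $w_0^{N-p}\exp\{-N|w|^2/(2\sigma_0)\}$. With $B=\operatorname{diag}(0,\tilde V)$, we have $F^TJF=ww^T-B$ and $F^{-1}e_0=e_0/w_0$.

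There is a unique $d>0$ with $w^T(dI+B)^{-1}w=1$. The vector $(dI+B)^{-1}w$ is an eigenvector of $ww^T-B$ with eigenvalue $d$, so $d=d_0$. Write
$$
w=(dI+B)^{1/2}z,\qquad |z|=1,\quad z_0>0 .
$$
Relative to Lebesgue measure in $d$ and surface measure in $z$, the Jacobian is $\frac12\det(dI+B)^{1/2}\,z^T(dI+B)^{-1}z$. Thus $(d,z)$ has density proportional to
$$
(d\,z_0^2)^{(N-p)/2}\exp\Big\{-\frac{N(d+z^TBz)}{2\sigma_0}\Big\}\det(dI+B)^{1/2}\,z^T(dI+B)^{-1}z. \tag{10}
$$
Put $z=(\cos\xi,\,u\sin\xi)$ with $|u|=1$. Since $\omega$ is a positive multiple of $(dI+B)^{-1/2}z$, we have $\psi\le\xi$.

We next locate $d_1$. For $0<\lambda<\lambda_{\min}(\tilde V)$, the matrix determinant lemma gives
$$
\det(B-\lambda I-ww^T)=-(d+\lambda)\det(B-\lambda I)\,z^T(B-\lambda I)^{-1}z .
$$
So $-\lambda$ is an eigenvalue of $ww^T-B$ exactly when
$$
\cot^2\xi=\lambda\,u^T(\tilde V-\lambda I)^{-1}u .
$$
For almost every $u$, the right side increases from $0$ to $\infty$ on this interval, and its unique solution is $d_1$. Consequently $d_1$ does not depend on $d$, and it decreases in $\xi$.

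Given $(d,u)$, the density of $\xi$ is that of $\xi_N$ times a multiple of
$$
\exp\Big\{-\frac{N\,u^T\tilde Vu\,\sin^2\xi}{2\sigma_0}\Big\}\Big[\frac{\cos^2\xi}d+u^T(dI+\tilde V)^{-1}u\,\sin^2\xi\Big].
$$
This factor is nonincreasing in $\xi$, and so is $1\{d_1\ge\epsilon d\}$. Given $(d,u)$ and $\kappa\ge\epsilon$, the angle $\xi$ is therefore stochastically smaller than $\xi_N$. This proves (8).

For (9), put $s=\epsilon/\epsilon'<1$. The map $(d,z)\mapsto(sd,z)$ carries $\{\kappa\ge\epsilon\}$ onto $\{\kappa\ge\epsilon'\}$ and has Jacobian $s$. It multiplies (10) by at least $s^{N/2}$. ∎

### 4.2. *Elementary corrections*

Let $U_1$ be one coordinate of $U$, and define
$$
M(t)=E_0[\cosh(tU_1)\mid R\le r],\qquad c_0^2=E_0[U_1^2\mid R\le r]\le1.
$$
Jensen's inequality gives $M(t)\ge\cosh(c_0t)$.

For $\epsilon>0$, $\rho>1$ and $0<\delta\le\min(\rho-1,c_0/8)$, let
$$
\Lambda=\{|U_\parallel+\rho|<\delta,\ |U_\perp|<\delta\},\qquad m=P_0(\Lambda\mid V).
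$$
The number $m$ does not depend on $V$, and $R>r$ on $\Lambda$. If $0<m\le1-\alpha$, then
$$
h_{\epsilon,\rho,\delta}=1\{\kappa\ge\epsilon\}\Big[\frac m{1-\alpha}1\{R\le r\}-1_\Lambda\Big]
$$
is an invariant correction.

**Lemma 3.** *Let $\Sigma$ be diagonal, $\mu\in L\setminus\{0\}$ and $h=h_{\epsilon,\rho,\delta}$. With $x(\psi)=\rho(\sin\psi+10\delta/c_0)$,*
$$
G_h(\mu,\Sigma)\ge m\,E_{0,\Sigma}\Big[M(|b|)-\cosh\{x(\psi)|b|\}+1-e^{-r\theta_0\sqrt{d_0}}\ ;\ \kappa\ge\epsilon\Big]. \tag{11}
$$

**Proof.** We use (4) and condition on $V$. By symmetry, the mean of $e^{a^TU}\cosh(b^TU)$ given $R\le r$ is at least $M^*=\max\{M(|a|),M(|b|)\}$.

By (7), $a^T\omega\ge r\theta_0\sqrt{d_0}>0$. By Lemma 1, $|b^T\omega|\le|b|\sin\psi$. On $\Lambda$, we have $-\rho-\delta<U_\parallel<-1$, and $U_\perp$ is symmetric given $U_\parallel$. Write $e^{a^TU}\cosh(b^TU)$ as the average of $e^{(a\pm b)^TU}$, and average over the sign of $U_\perp$. Since $\cosh s\cosh t\le\cosh(s+t)$ for $s,t\ge0$, the mean given $\Lambda$ is at most $e^{-a^T\omega}H$, where
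$$
H=\cosh\{(\rho+\delta)|b|\sin\psi+\delta|a|+\delta|b|\}\ge1.
$$
The difference of the two means is thus at least $M^*-H+1-e^{-a^T\omega}$. It remains to prove
$$
M^*-H\ge M(|b|)-\cosh\{x(\psi)|b|\}.
$$

Put $K_0=8\rho/c_0$. If $|a|\le K_0|b|$, then $H\le\cosh\{x(\psi)|b|\}$, because $K_0+2\le10\rho/c_0$.

If $|a|>K_0|b|$, then $H\le\cosh(c_0|a|/2)$ and $|b|\le|a|/2$. Comparing power series shows that $H-1$ and $M(|b|)-1$ are each at most $\{M(|a|)-1\}/4$. Hence $M(|a|)-H\ge M(|b|)-1$, which suffices. ∎

### 4.3. *Sharpness of the forced region*

**Theorem 3.** *For all $n\ge p\ge2$ and $\alpha\in(0,1)$, every dominating test equals one almost everywhere on $\{R_{\mathcal C}>r\}$. There is a dominating test that is less than one almost everywhere on $\{R_{\mathcal C}\le r\}$.*

**Proof.** The first statement is Proposition 1. For the second, fix a sample point $(X_*,V_*)$ with $R_{\mathcal C}<r<R$. We construct a correction that has nonnegative gain and is negative near this point.

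Choose coordinates with $V_*=I$ and $X_*=-\rho re_0$, where $\rho>1$. Pick $s\in(0,1/\rho)$ with $R_{\mathcal C}\le s\rho r$. Every unit vector $a$ with $-a_0>s$ then lies in $\mathcal C^\circ$. So $\mathcal C$ lies in the circular cone of half-angle $\arcsin s$ about $e_0$. After rescaling $\tilde x$, we have
$$
\mathcal C\subset L,\qquad V_*=\operatorname{diag}(1,\kappa_*I_{p-1}),\qquad 1+\kappa_*=s^{-2}>\rho^2 .
$$

Choose $\epsilon<\kappa_*$ with $1+\epsilon>\rho^2$, and $\epsilon'>\epsilon$ with $\rho(1+\epsilon')^{-1/2}\le c_0/4$. Take $\delta$ so small that the conditions of Section 4.2 hold and
$$
10\rho\delta/c_0\le c_0/4,\qquad \nu:=\rho(1+\epsilon)^{-1/2}+10\rho\delta/c_0<1.
$$
Let $h=h_{\epsilon,\rho,\delta}$ and $h'=h_{\epsilon',\rho,\delta}$. Then $h=-1$ near $(X_*,V_*)$.

By (7), $x(\psi)\le\nu$ when $\kappa\ge\epsilon$, and $x(\psi)\le c_0/2$ when $\kappa\ge\epsilon'$. Given $R\le r$, the support of $U_1$ is $[-1,1]$, so $M(t)\ge\cosh(\nu t)$ for large $t$. Therefore, for all $t\ge0$,
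$$
M(t)-\cosh(\nu t)\ge-Kt^2,\qquad M(t)-\cosh(c_0t/2)\ge ct^2 .
$$
For diagonal $\Sigma$, Lemma 3 and (9) now give
$$
G_h\ge-K\,E_{0,\Sigma}[|b|^2;\kappa\ge\epsilon],\qquad G_{h'}\ge c\,E_{0,\Sigma}[|b|^2;\kappa\ge\epsilon].
$$
The constants do not depend on $(\mu,\Sigma)$. So for small $\lambda>0$, the correction $\lambda h+(1-\lambda)h'$ has nonnegative gain. By invariance this holds for all $\Sigma$. The correction is negative near $(X_*,V_*)$, because every correction is nonpositive on $\{R>r\}$.

Countably many such neighborhoods cover $\{R_{\mathcal C}<r<R\}$. Express the corresponding corrections $h_1,h_2,\dots$ in the original coordinates, taking them to be zero if this set is empty. The test $\phi_H+\sum_{i\ge1}2^{-i-1}h_i$ is dominating. It is less than one on this set and on $\{R\le r\}$. Finally, $\{R_{\mathcal C}=r\}$ is a null set, since $R_{\mathcal C}$ is positively homogeneous in $X$ for fixed $V$. ∎

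## 5. Attainable Power Under Local Alternatives

We now let $n\to\infty$ with $p$, $\alpha$ and $\mathcal C$ fixed. A fixed $\mu$ corresponds to the mean $\mu/\sqrt N$ for a single observation. By (3), the null density of $Y$ converges locally uniformly to the standard normal density. Also $r_n\to q$, where $P(\chi_p^2>q^2)=\alpha$.

### 5.1. *A lower bound that is uniform in the sample size*

Put $\varrho(\Sigma)=\max(\|\Sigma\|,\|\Sigma^{-1}\|)$. We use Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9). It states that, for symmetric $B$ and invertible $A$, each ordered eigenvalue of $A^TBA$ equals the corresponding eigenvalue of $B$ times a factor between the extreme eigenvalues of $AA^T$.

**Proposition 2.** *Let $\mathcal C$ be pointed. There are $c>0$, $n_0$ and corrections $h_n$ such that, for all $n\ge n_0$, $\mu\in\mathcal C$ and $\Sigma$,*
$$
G_{h_n}(\mu,\Sigma)\ge c\,\varrho(\Sigma)^{-2p-4}\min(1,\sqrt\Delta). \tag{12}
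$$

**Proof.** A fixed linear transformation changes $\varrho$ by a bounded factor, so assume $\mathcal C\subset L$. For large $n$, the density of $U$ is bounded above and below on $\{|U|\le2\}$, uniformly in $n$. Hence $c_0$ is bounded away from zero, and for some $c_1>0$,
$$
E_0[U_1^{2j}\mid R\le r]\ge c_1j^{-p}\qquad(j\ge1). \tag{13}
$$
To see (13), integrate over a ball of radius $1/(8j)$ inside the unit ball on which $U_1\ge1-1/(4j)$.

For $\gamma\in(0,1/2]$, put $\chi=\gamma+(1-\gamma)\sin\xi_N$. Since $\chi\le1-\frac14\cos^2\xi_N$,
$$
E\chi^{2j}\le E\exp(-\tfrac j2\cos^2\xi_N)\le Kj^{-p-1}E(\cos\xi_N)^{-2p-2}.
$$
The last expectation is bounded for large $N$. So $E\chi^{2j}\le c_1j^{-p}$ for $j\ge j_0$, where $j_0$ does not depend on $\gamma$ or $N$. For $j<j_0$, use $E\chi^{2j}\le2\gamma^2+2(p-1)/N$. Thus, for a small fixed $\gamma$ and all large $n$, every even moment of $\chi$ is at most the corresponding moment in (13). Consequently
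$$
E\cosh(t\chi)\le M(t)\qquad(t\ge0). \tag{14}
$$

For $\epsilon\in(0,1]$, take $\delta=\gamma c_0\epsilon/84$ and $\rho=1+\delta$. Write $h^\epsilon$ for the resulting correction. With $\gamma$ small enough, $c\epsilon^p\le m\le1-\alpha$. On $\{\kappa\ge\epsilon\}$, (7) gives $1-\sin\psi\ge\epsilon/4$, and so
$$
x(\psi)\le\sin\psi+21\delta/c_0\le\gamma+(1-\gamma)\sin\psi .
$$
Condition on $\tilde V$, which fixes $|b|$. By (8) and (14), the first two terms in (11) have nonnegative total expectation. Hence, for diagonal $\Sigma$,
$$
G_{h^\epsilon}\ge c\,\epsilon^p\,E_{0,\Sigma}\big[1-e^{-r\theta_0\sqrt{d_0}};\ \kappa\ge\epsilon\big]\ge0. \tag{15}
$$

Let $h_n=\sum_{i\ge1}2^{-i}h^{2^{-i}}$, and put $\bar\kappa=\min\{1,\kappa(\Sigma)\}$. For large $n$, the event $\Sigma/2\le V\le2\Sigma$ has null probability at least $1/2$. On this event, Ostrowski's theorem gives $\kappa(V)\ge\bar\kappa/4$ and $d_0\ge\sigma_0/2$. Since $\mu\in L$, we also have $\Delta\le2\mu_0^2/(\sigma_0\bar\kappa)$. Therefore $\theta_0\sqrt{d_0}\ge\frac12\sqrt{\bar\kappa\Delta}$.

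Keeping only the term with $\bar\kappa/8<2^{-i}\le\bar\kappa/4$, we obtain from (15)
$$
G_{h_n}\ge c\,\bar\kappa^{\,p+2}\min(1,\sqrt\Delta).
$$
Both sides are invariant under $\mathcal G$, so this holds for all $\Sigma$. Ostrowski's theorem also gives $\bar\kappa\ge\varrho(\Sigma)^{-2}$, and (12) follows. ∎

### 5.2. *The limiting power functions*

We evaluate limits at $\Sigma=I$. Any other fixed $\Sigma_0$ is covered by replacing $\mathcal C$ with $\Sigma_0^{-1/2}\mathcal C$. Let $Z\sim N_p(0,I)$, and define
$$
\Psi_0(z)=1\{|z|>q\},\qquad \tau(z)=\sup\{a^Tz:|a|=1,\ a\notin\mathcal C^\circ\}.
$$
Let $\mathcal D$ be the class of tests $\Psi:\mathbb R^p\to[0,1]$ that satisfy the following conditions.

(D1) $E\Psi(Z)=\alpha$, and $E\Psi(Z+\mu)\ge E\Psi_0(Z+\mu)$ for all $\mu\in\mathcal C$.

(D2) $\Psi=1$ almost everywhere on $\{\tau>q\}$.

Condition (D1) is domination when the covariance is known. The next theorem shows that (D2) is the only further restriction caused by not knowing it.

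**Theorem 4.** *For a function $\beta$ on $\mathcal C$, the following are equivalent.*

(a) *There are tests $\phi_n$, $n\ge p$, each dominating in the finite-sample sense (2), such that $E_{\mu,I}\phi_n\to\beta(\mu)$ for all $\mu\in\mathcal C$.*

(b) *There is $\Psi\in\mathcal D$ such that $\beta(\mu)=E\Psi(Z+\mu)$ for all $\mu\in\mathcal C$.*

**Proof.** Assume (a). Let $\Psi_n(x)$ be the expectation of $\phi_n$ over $S\sim W_p(n,I)$ with $X=x$ fixed. Then $E_{\mu,I}\phi_n=E\Psi_n(Z+\mu)$. Let $\Psi$ be a weak-* subsequential limit of $\Psi_n$ in $L^\infty$. Its power function on $\mathcal C$ is $\beta$. It satisfies (D1), because the power of $\phi_H$ converges to that of $\Psi_0$.

For fixed $x$, $V\to I$ in probability. By Proposition 1, $\Psi_n(x)\to1$ for almost every $x$ with $\tau(x)>q$. This gives (D2), and hence (b).

Now assume (b). If $\Psi=\Psi_0$ almost everywhere, take $\phi_n=\phi_H$. This covers cones containing a line, for which $\tau(z)=|z|$. So suppose that $\mathcal C$ is pointed and $\Psi\ne\Psi_0$. Put
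$$
\mathcal B=\{|z|\le q\},\qquad\mathcal O=\{|z|>q,\ \tau(z)<q\},\qquad \mathcal L_k(t)=E[k(Z)e^{t^TZ}].
$$
The set $\mathcal O$ is open. Call $k$ *regular* if $\Psi_0+k$ is a test, $Ek(Z)=0$, and, for some $c>0$ and some compact $Q\subset\mathcal O$,
$$
k\ge c\ \text{ on }\mathcal B,\qquad k=0\ \text{ off }\mathcal B\cup Q,\qquad\mathcal L_k(t)\ge c|t|\ \text{ for }t\in\mathcal C. \tag{16}
$$

*Step 1: $k=\Psi-\Psi_0$ is an almost everywhere limit of regular functions.*

Let $\Gamma(t)=|t|+E[e^{t^TZ}-1;Z\in\mathcal B]$. The second term is at least $c|t|^2$.

A unit vector in the interior of $\mathcal C^\circ$ has $\tau<1$. Hence $\mathcal O\cap\operatorname{int}\mathcal C^\circ$ contains a closed ball $Q_*$ with probability $m_*\in(0,1-\alpha]$. Put
$$
k_*=\frac{m_*}{1-\alpha}1_{\mathcal B}-1_{Q_*}.
$$
For $t\in\mathcal C$ and $z\in Q_*$, we have $t^Tz\le-c|t|$. It follows that $\mathcal L_{k_*}\ge c\,\Gamma$ on $\mathcal C$.

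Write $k=k_+-k_-$. The positive part is carried by $\mathcal B$. The negative part is carried by $\mathcal O$, by (D2) and because $\{\tau=q\}$ is null. Take compact sets $Q_j\uparrow\mathcal O$, and define
$$
k_j=(1-s_j)k_+-k_-1_{Q_j},\qquad s_j=\frac{E[k_-(Z);Z\notin Q_j]}{Ek_+(Z)}\to0.
$$
Then $Ek_j(Z)=0$. Using $e^x-1-x\ge0$ and $k_+\le1_{\mathcal B}$, we get
$$
\mathcal L_{k_j}(t)-\mathcal L_k(t)=E\big[k_-(e^{t^TZ}-1);Z\notin Q_j\big]-s_jE\big[k_+(e^{t^TZ}-1)\big]\ge-o(1)\,\Gamma(t),
$$
uniformly in $t$. By (D1), $\mathcal L_k\ge0$ on $\mathcal C$. So for each $\lambda\in(0,1)$, the function $(1-\lambda)k_j+\lambda k_*$ is regular for large $j$. Let $\lambda\to0$ and $j\to\infty$.

*Step 2: a finite-sample version of a regular function.*

Fix a regular $k$. Let $\zeta_n$ be the increasing radial map that carries the law of $Z$ to the null law of $Y$. It maps $\mathcal B$ onto $\{|y|\le r_n\}$, and it converges to the identity uniformly on compact sets. Put $\mathcal L_n(t)=E[k(Z)e^{t^T\zeta_n(Z)}]$. We claim that, for some $\eta\in(0,1)$ and all large $n$,
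$$
\mathcal L_n(t)\ge0\qquad\text{if }\operatorname{dist}(t,\mathcal C)\le\eta|t|, \tag{17}
$$
$$
\mathcal L_n(t)\ge-K\min(1,|t|)\qquad\text{if }\operatorname{dist}(t,\mathbb R^p\setminus\mathcal C^\circ)\le\eta|t|. \tag{18}
$$
The condition in (17) implies the one in (18), because $\mathcal C\cap\mathcal C^\circ=\{0\}$.

Choose $0<q_1<q_2<q$ with $\max_Q\tau<q_1$. For small $\eta$, large $n$ and $t$ as in (18), we have $t^T\zeta_n(z)\le q_1|t|$ on $Q$. On the other hand, $t^T\zeta_n(z)\ge q_2|t|$ on a subset of $\mathcal B$ whose probability is bounded below. Thus $\mathcal L_n(t)\ge ce^{q_2|t|}-e^{q_1|t|}$, which is nonnegative once $|t|$ exceeds a constant $K_1$.

On $\{|t|\le K_1\}$, the gradients of $\mathcal L_n$ converge uniformly to the gradient of $\mathcal L_k$, and $\mathcal L_n(0)=\mathcal L_k(0)=0$. This proves (18). Comparing $t$ with its projection onto $\mathcal C$ and using (16) gives $\mathcal L_n(t)\ge\{c-K\eta-o(1)\}|t|$ for $t$ as in (17). Decreasing $\eta$ proves (17).

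*Step 3: localization near $\Sigma=I$.*

Choose a compact neighborhood $\mathcal U$ of $I$ among positive definite matrices, and an open set $\mathcal U'\supset\mathcal U$, so small that
$$
\|V^{1/2}\Sigma^{-1}-I\|\le\eta/2\qquad(V\in\mathcal U,\ \Sigma\in\mathcal U').
$$
The function $g_n=1\{V\in\mathcal U\}\,k(\zeta_n^{-1}(Y))$ is a correction, with gain
$$
G_{g_n}(\mu,\Sigma)=E_{0,\Sigma}\big[\mathcal L_n(V^{1/2}\theta);V\in\mathcal U\big]. \tag{19}
$$

Let $\mu\in\mathcal C\setminus\{0\}$. If $\Sigma\in\mathcal U'$, then (17) shows that this gain is nonnegative. For arbitrary $\Sigma$, we have $\theta^T\mu>0$, so $\theta\notin\mathcal C^\circ$. Since $\|V^{1/2}-I\|\le\eta/2$ on $\mathcal U$, inequality (18) applies. Using $|\theta|^2\le\varrho(\Sigma)\Delta$, we obtain
$$
G_{g_n}(\mu,\Sigma)\ge-K\varrho(\Sigma)\min(1,\sqrt\Delta)\,P_{0,\Sigma}(V\in\mathcal U). \tag{20}
$$

The null law of $V^*=\Sigma^{-1/2}V\Sigma^{-1/2}$ does not depend on $\Sigma$. If $V\in\mathcal U$ and $\Sigma\notin\mathcal U'$, then $\|V^*-I\|\ge c$ and $\varrho(V^*)\ge c\varrho(\Sigma)$. Therefore
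$$
\epsilon_n:=\sup_{\Sigma\notin\mathcal U'}\varrho(\Sigma)^{2p+5}P_{0,\Sigma}(V\in\mathcal U)\le K\,E\big[\varrho(V^*)^{2p+5};\|V^*-I\|\ge c\big]\to0 .
$$
The convergence holds because $V^*\to I$ in probability and each fixed moment of $\varrho(V^*)$ is bounded for large $N$. Indeed, the diagonal entries of $V^*$ and of its inverse are distributed as $\chi_N^2/N$ and $N/\chi^2_{N-p+1}$.

*Step 4: restoring domination at all $\Sigma$.*

Put $\lambda_n=\sqrt{\epsilon_n}$ and, with $h_n$ from Proposition 2, define
$$
\phi_n=\phi_H+\lambda_nh_n+(1-\lambda_n)g_n .
$$
By (12) and Step 3, its gain is at least
$$
(c\sqrt{\epsilon_n}-K\epsilon_n)\,\varrho(\Sigma)^{-2p-4}\min(1,\sqrt\Delta)
$$
for all $\mu\in\mathcal C$ and all $\Sigma$. So $\phi_n$ is dominating for large $n$. For the remaining $n$, use $\phi_H$. By (19), $E_{\mu,I}\phi_n\to E(\Psi_0+k)(Z+\mu)$ for every $\mu$.

All these power functions are 1-Lipschitz in $\mu$, so their convergence is locally uniform. A diagonal argument over the approximations of Step 1 now gives (a). ∎

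**Example 2** (An attainable limit). Let $\mathcal C$ be pointed, and let $\Psi_\tau=1\{\tau>q'\}$, with $q'<q$ chosen to give size $\alpha$. Then
$$
\Psi_\tau-\Psi_0=1\{q'<|z|\le q\}-1\{\tau(z)\le q'<|z|\}.
$$
The first set is spherically symmetric, and the second is contained in $\mathcal C^\circ$. For $\mu\in\mathcal C\setminus\{0\}$, the mean of $e^{\mu^TZ}$ exceeds one on the first set and is at most one on the second. Hence $\Psi_\tau\in\mathcal D$. By Theorem 4, there are dominating tests whose limiting power at $\Sigma=I$ strictly exceeds that of $T^2$ at every nonzero point of the cone.

For the positive quadrant, $q'$ solves
$$
\tfrac34\big(1-e^{-q'^2/2}\big)+\big\{\Phi(q')-\tfrac12\big\}^2=1-\alpha .
$$
At $\alpha=0.05$, this gives $q'\approx2.40$, compared with $q\approx2.45$.

**Example 3** (The chi-bar-squared limit is unattainable). Let $\mathcal C\ne\mathbb R^p$ have nonempty interior, and let $\alpha<1/2$. The chi-bar-squared test accepts when the projection of $z$ onto $\mathcal C$ is short. In particular, it accepts in a neighborhood of every boundary point of $\mathcal C^\circ$, and $\tau(z)=|z|$ at such points. It therefore violates (D2).

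By uniqueness of Laplace transforms, a power function on an open set determines the test almost everywhere. So no sequence of dominating tests has the limiting local power function of the GQS or restricted likelihood ratio test.

## 6. Discussion

With a completely unknown covariance matrix, a cone restriction permits a uniform improvement on Hotelling's test exactly when the cone is pointed. The possible improvements are governed by the statistic $R_{\mathcal C}$. It determines the common rejection region at each sample size, and its limit $\tau$ gives the only additional constraint on local power.

The usual restricted tests obtain their large local gains by accepting in part of this region. Pointwise asymptotic comparisons hide the resulting loss, because the covariance matrices in the proof of Proposition 1 approach singularity. Example 3 shows that no asymptotically negligible modification of these tests can remove it.

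The results concern the normal model, and Theorem 4 keeps the dimension fixed. The tests constructed here are not claimed to be admissible, and the gain of the explicit test (5) can be very small. Remark 1 shows that, at bounded noncentrality, a small gain is unavoidable when the polar cone has small solid angle. We have not determined whether the natural test that rejects for large $R_{\mathcal C}$, calibrated conditionally on $V$, is itself dominating.
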